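# Gradient Descent-Ascent Can Have an Exponentially Thin Region of Attraction Above the Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiez and Ratliff (2020) showed that a strict local minmax equilibrium is stable for gradient descent-ascent once the learning rate ratio $\tau$ exceeds a computable threshold $\tau^*$. They left open the size of the region of attraction. We determine its worst-case dependence on the dimension and find that it is governed by a different threshold. Let $\kappa$ be the ratio of the minimizer's weak convexity constant to the maximizer's strong concavity constant. For every $\kappa\ge1$ we construct uniformly smooth games with a unique critical point, a strongly convex max function, a dimension-free spectral gap, and $\tau^*\le1/2$. For every $\tau\in[1/2,\kappa)$ and every non-summable learning rate schedule, the initial conditions with bounded iterates form an exponentially thin set. With Gaussian gradient noise, the iterates are unbounded with probability exponentially close to one, even when they start at the equilibrium. We also prove a matching guarantee. For fixed $\kappa$, ratios $1\le\tau\le\kappa$ and a small learning rate $\gamma$, the worst-case radius of attraction is $\exp(-\Theta(\varepsilon m))$ up to dimension-free factors. Here $\varepsilon=1-\tau/\kappa+\gamma$, and $m$ is the dimension of the smaller player. For $\tau>\kappa$ the radius is dimension-free. Finally, changing some signs in our game preserves every Jacobian eigenvalue for every $\tau$ but restores a dimension-free radius, so no guard map or other spectral test can detect the failure.

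## 1 Introduction

We consider smooth zero-sum games
$$\min_{x_1\in\mathbb R^{n_1}}\ \max_{x_2\in\mathbb R^{n_2}} f(x_1,x_2)$$
in which the players take simultaneous gradient steps with learning rates $\gamma$ and $\tau\gamma$. This rule is called $\tau$-GDA. Jin et al. (2020) related its stable points to strict local minmax equilibria as $\tau\to\infty$. Fiez and Ratliff (2020) showed that a finite ratio is enough. Using a guard map, they computed the smallest $\tau^*$ such that a given equilibrium is linearly stable for all $\tau>\tau^*$.

Since $\tau^*$ is exact, what remains to be improved is the conclusion drawn from it. Linear stability gives convergence from some neighborhood, and Fiez and Ratliff (2020, Sections 6 and 8) ask how large this neighborhood is and how it varies with $\tau$. A natural hope is that its radius is polynomial in the spectral gap, the smoothness constants and the dimension, at least when $\tau$ is well above $\tau^*$.

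We show that this is false. Above $\tau^*$ there can be an arbitrarily long range of ratios in which the equilibrium is stable but an exponentially small perturbation makes the iterates unbounded. We also identify exactly where this range ends in the worst case.

### 1.1 Contributions

Write $m=\min\{n_1,n_2\}$. Suppose that $D_1^2f\succeq-\ell I$ and $-D_2^2f\succeq\mu I$ at the equilibrium, and let $\kappa=\ell/\mu$.

**Informal Statement of Theorems 1 and 2.** *For every $\kappa\ge1$ there are games with $\tau^*\le1/2$, whose smoothness and spectral gap are bounded independently of $m$, such that the region of attraction has width $e^{-\Omega(m)}$ along one coordinate for every $\tau\in[1/2,\kappa)$.*

The games are strongly concave for the maximizer and have no other critical point. Decreasing the learning rate does not help. For constant learning rates the result extends to $\tau=\kappa$.

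**Informal Statement of Theorem 3.** *In every game with such bounds, and for small learning rates, the region of attraction contains a ball of radius $e^{-O(m)}$, however large the other player is. If $\tau>\kappa$, it contains a ball whose radius is independent of both dimensions.*

The two exponents match up to factors depending only on $\kappa$, uniformly as $\tau\uparrow\kappa$ and $\gamma\downarrow0$ (Corollary 2).

**Informal Statement of Theorem 4.** *Two games can have the same smoothness bounds, the same non-quadratic term, and the same Jacobian spectrum for every $\tau$, while one has a dimension-free radius of attraction and the other an exponentially small one.*

### 1.2 Organization

Section 2 fixes notation. Section 3 presents the construction, and Section 4 gives the matching guarantees. Related work is reviewed in Section 5, and Section 6 discusses what remains open. The body gives proof sketches, and the appendices give complete proofs.

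## 2 Preliminaries

Norms are Euclidean norms and the induced operator norms. Let $g=(D_1f,-D_2f)$ and $\Lambda_\tau=\operatorname{blockdiag}(I,\tau I)$. The $\tau$-GDA update is
$$x_{k+1}=x_k-\gamma_k\big(\Lambda_\tau g(x_k)+w_{k+1}\big),\tag{1}$$
where $\gamma_k>0$. The gradient errors $w_k$ are zero unless stated otherwise.

At a critical point $x^*$, put $A=D_1^2f(x^*)$, $B=D_{12}f(x^*)$ and $C=-D_2^2f(x^*)$. The point is a *differential Stackelberg equilibrium*, or strict local minmax equilibrium, if $C\succ0$ and $S=A+BC^{-1}B^\top\succ0$. The Jacobian and its *spectral gap* are
$$J_\tau=\begin{bmatrix}A&B\\-\tau B^\top&\tau C\end{bmatrix},\qquad \alpha(\tau)=\min_{\lambda\in\operatorname{spec}(J_\tau)}\operatorname{Re}\lambda .$$
The threshold $\tau^*$ is the least $t\ge0$ such that $\alpha(\tau)>0$ for all $\tau>t$. The *radius of attraction* is the radius of the largest open ball around $x^*$ from which (1) converges to $x^*$.

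**Assumption 1.** The point $x^*$ is a differential Stackelberg equilibrium, $\|\nabla^2f(x^*)\|\le L$, and $\nabla^2f$ is $\rho$-Lipschitz. Moreover, $A\succeq-\ell I$ and $C\succeq\mu I$, where $0\le\ell\le L$ and $\mu>0$.

For $\tau\ge1$ we write
$$M=\tau L,\qquad \sigma=(\ell-\tau\mu)/2 .$$
Thus $\|J_\tau\|\le M$, and $\sigma<0$ exactly when $\tau>\kappa=\ell/\mu$. The next fact is essentially Lemma 5.2 of Li et al. (2022); see also Zhang (2025). Appendix A includes a proof.

**Lemma 1.** *Under Assumption 1, if $\tau\ge1$ and $\sigma<0$, then $\alpha(\tau)\ge\min\{|\sigma|,\lambda_{\min}(S)\}$.*

## 3 Stable Equilibria with Thin Regions of Attraction

### 3.1 Construction of the Games

We place the players' coordinates on a ring. For $\tau<\kappa$, a disturbance grows as it travels around the ring. Near the origin one link is cut, so a very small disturbance reaches the cut and dies out. The term that cuts the link has bounded gradient, so it cannot stop a disturbance that has already become large.

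Identify $\mathbb C$ with $\mathbb R^2$ and write $\langle u,v\rangle=\operatorname{Re}(\bar uv)$. Fix $n\ge3$, $\kappa\ge1$ and signs $s\in\{\pm1\}^n$ with $s_n=1$. The minimizer chooses $p\in\mathbb C^n$ and the maximizer chooses $(q,r)\in\mathbb C^{2n}$, so $n_1=2n$ and $n_2=4n$. With indices modulo $n$, let
$$F_s=\sum_{j=1}^n\Big(-\tfrac12\langle p_j,p_{j+1}\rangle+3\langle p_j,q_j\rangle+2\langle p_j+is_jp_{j+1},r_j\rangle-\frac{|q_j|^2+|r_j|^2}{2\kappa}\Big).$$

Fix a smooth convex function $\psi:\mathbb C\to\mathbb R$ equal to $|u|^2$ near $0$, and a smooth convex-concave function $\chi:\mathbb C\times\mathbb C\to\mathbb R$ equal to $\langle u,v\rangle$ near $0$. We require their derivatives of every positive order to be bounded. Appendix B constructs such functions. The game is
$$f_s=F_s+h,\qquad h=\tfrac14\psi(p_n+p_1)+2\chi(p_n+ip_1,-r_n).\tag{2}$$
We write $f_+$ for the game with all signs equal to $1$.

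**Theorem 1.** *There are absolute constants $L_0,\rho_0\ge1$ such that the following hold for all $n$, $\kappa$ and $s$.*

*(a) The Hessian of $f_s$ is bounded by $L_0$ and is $\rho_0$-Lipschitz. Everywhere, $D_1^2f_s\succeq-I$ and $-D_2^2f_s\succeq I/\kappa$.*

*(b) The function $\max_{x_2}f_s(\cdot,x_2)$ is $(9\kappa-1)$-strongly convex. The origin is the only critical point of $f_s$. It is a differential Stackelberg equilibrium and the global minmax point.*

*(c) For each $\tau>0$, the characteristic polynomial of $J_\tau$ is independent of $s$. We have $\alpha(\tau)\ge\tau/(4\kappa)$ for $1/2\le\tau\le\kappa$, and $\alpha(\tau)>0$ for $\tau>\kappa$. In particular, $\tau^*\le1/2$.*

*Proof Sketch.* Eliminating the maximizer from the eigenvalue equation leaves a tridiagonal matrix. A diagonal similarity makes it symmetric and removes the signs. One scalar inequality then locates all the eigenvalues. See Appendix B. ∎

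### 3.2 Failure of Deterministic and Stochastic GDA

Let $\mathbf e$ be the unit vector of the coordinate $\operatorname{Re}p_{\lceil n/2\rceil}$, which lies opposite the cut.

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. Consider the game $f_+$, a ratio $\tau\in[1/2,\kappa]$, learning rates with $\sum_k\gamma_k=\infty$, and any fixed sequence $(w_k)$. Suppose that*
$$\varepsilon:=1-\tau/\kappa+\min\{1,\inf\nolimits_k\gamma_k\}>0 .$$
*If the iterates (1) started from $x_0$ and from $x_0+d\,\mathbf e$ are both bounded, then*
$$|d|\le\delta:=\frac{K_0\tau}{\varepsilon}\exp\Big(-\frac{\varepsilon n}{K_0\tau}\Big).$$
*In particular, the radius of attraction is at most $\delta$.*

*Proof Sketch.* The uncut game $F_+$ has an unstable mode, along which the two trajectories initially differ by $d$. For both to stay bounded, the term $h$ must cancel this difference. Its effect is negligible until the disturbance reaches the cut, and it is bounded afterward. A weighted norm makes both statements uniform over learning rate schedules. See Appendix C. ∎

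The theorem applies on every line parallel to $\mathbf e$, so the failure is typical under random perturbations.

**Corollary 1.** *Take $f_+$, $\tau$, $(\gamma_k)$ and $\delta$ as in Theorem 2, and let $\varsigma>0$.*

*(a) With exact gradients and $x_0\sim\mathcal N(\bar x,\varsigma^2I)$, for any $\bar x$, the iterates are bounded with probability at most $\delta/\varsigma$.*

*(b) With independent errors $w_k\sim\mathcal N(0,\varsigma^2I)$ and any $x_0$, including $x_0=x^*$, the iterates are bounded with probability at most $\delta/(\gamma_0\varsigma)$.*

**Comments on the convergence guarantees of Fiez and Ratliff.** Their Corollary 3 estimates the neighborhood from the spectrum and a Lipschitz constant, using a norm adapted to $J_\tau$. Theorem 2 shows that a Euclidean version must lose an exponential factor.

Their Section 4.2 treats stochastic updates with learning rates such as $(k+1)^{-\beta}$, where $0<\beta\le1$. Fix $\varsigma$ and $\tau\in[1/2,\kappa)$. By Corollary 1, a run placed at $x^*$ at time $k_0$ can succeed with probability $1/2$ only if $k_0=e^{\Omega(n)}$.

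A safety factor on $\tau^*$ does not repair this. Taking $\kappa=2\tau$ shows that the radius can be superpolynomially small for any ratio $1\le\tau=o(n/\log n)$, although $\tau^*\le1/2$. Nor does an exponential moving average with a fixed weight, since it is bounded only if the iterates are.

## 4 Provable Regions of Attraction for GDA with Timescale Separation

### 4.1 A Matching Guarantee

We now return to arbitrary games.

**Theorem 3.** *Suppose that Assumption 1 holds, $\tau\ge1$, and $\alpha(\tau)\ge\alpha>0$. Choose $0<\eta\le\alpha/8$ and set*
$$\theta=\min\Big\{1,\frac{4\max\{0,\sigma+4\eta\}}{\alpha}\Big\},\qquad G=\frac{6\sqrt\tau M}{\eta^2}\Big(\frac{24M}{\alpha}\Big)^{2\theta m}.$$
*For every constant learning rate $0<\gamma\le\eta/(2M^2)$,*
$$\|x_0-x^*\|\le\frac1{40\tau\rho MG^2}\quad\Longrightarrow\quad\|x_k-x^*\|\le40MG\,(1-\gamma\eta)^k\|x_0-x^*\|\ \text{ for all }k.\tag{3}$$
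*If $\tau>\kappa$, one may take $\alpha=\min\{|\sigma|,\lambda_{\min}(S)\}$ and $\eta=\alpha/8$. Then $\theta=0$, and no constant depends on the dimensions.*

*Proof Sketch.* A small-gain argument reduces (3) to a bound on $(\lambda+J_\tau)^{-1}$. After rescaling, $J_\tau$ is self-adjoint for an indefinite form with $m$ negative directions. This gives a dimension-free resolvent bound to the right of $\operatorname{Re}\lambda=\sigma$. It also gives a bound exponential in $m$ to the right of $\operatorname{Re}\lambda=-\alpha/2$. The three-lines theorem interpolates between them. See Appendix D. ∎

To compare the results, let $\mathcal G(n_1,n_2,\kappa)$ be the class of games satisfying Assumption 1 with $(L,\rho,\ell,\mu)=(L_0,\rho_0,1,1/\kappa)$, for which $S\succeq I$ and $\alpha(\tau)\ge1/(4\kappa)$ on $[1,\kappa]$. By Lemma 1, every game in this class is linearly stable at every $\tau\ge1$. Let $\mathcal R(\tau,\gamma)$ be the infimum of the radius of attraction over the class.

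**Corollary 2.** *For every $\kappa\ge1$ there is a constant $K$, depending only on $\kappa$, such that the following hold whenever $m\ge12$.*

*(a) If $1\le\tau\le\kappa$, $0<\gamma\le1/K$ and $\varepsilon=1-\tau/\kappa+\gamma$, then*
$$\frac{\varepsilon^4}{K}\,e^{-K\varepsilon m}\ \le\ \mathcal R(\tau,\gamma)\ \le\ \frac K\varepsilon\,e^{-\varepsilon m/K}.$$

*(b) If $\tau>\kappa$, there are $\bar\gamma,\bar r>0$, depending only on $\tau$ and $\kappa$, such that $\mathcal R(\tau,\gamma)\ge\bar r$ for all $0<\gamma\le\bar\gamma$.*

Thus, for a small fixed learning rate, the worst-case radius stays bounded away from zero as the dimensions grow if and only if $\tau>\kappa$.

### 4.2 The Spectrum Does Not Determine the Radius

One might hope to recognize the bad games by a finer spectral test. The next result rules this out. Let $f_{\rm alt}$ be the game (2) with $s_j=(-1)^{n-j}$.

**Theorem 4.** *The Jacobians of $f_+$ and $f_{\rm alt}$ have the same characteristic polynomial for every $\tau>0$. For each $\tau\in[1,\kappa]$ there are $\bar\gamma,\bar r>0$, independent of $n$, such that $f_{\rm alt}$ has radius of attraction at least $\bar r$ for every constant learning rate $\gamma\le\bar\gamma$.*

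*Proof Sketch.* When the signs alternate, consecutive factors in the diagonal similarity of Theorem 1 cancel. Its condition number is then independent of $n$, and so is the resolvent bound. See Appendix E. ∎

The guard map of Fiez and Ratliff is $\prod_{i\le j}(\lambda_i+\lambda_j)$, taken over the eigenvalues of $-J_\tau$. It is therefore the same polynomial in $\tau$ for the two games.

## 5 Related Work

### 5.1 Machine Learning and Learning in Games

After Fiez and Ratliff (2020), the closest work is that of Li et al. (2022). They proved that a ratio of the order of the maximizer's condition number suffices for local convergence and is necessary in the worst case. Zhang (2025) refined the sufficient condition to $\tau>\|A\|/\lambda_{\min}(C)$ and extended it to manifolds. Neither local convergence theorem specifies its neighborhood, and the rate of Li et al. contains the condition number of an eigenvector matrix. Their necessity example is linearly unstable, so the guard map detects it.

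Our results show that a threshold of this kind remains necessary among games that are linearly stable, with a uniform gap, at every smaller ratio $\tau\ge1$. Theorem 3 also gives an explicit radius and prefactor, although it requires smaller learning rates than those works do.

Lin et al. (2020) prove global stationarity guarantees for non-convex, strongly concave games at ratios quadratic in the condition number. Ha (2026) shows that such ratios are necessary under a Polyak–Łojasiewicz condition, and Mourrat (2026) shows that two-sided Polyak–Łojasiewicz conditions do not ensure global convergence. These results do not address how the neighborhood of a stable equilibrium scales with dimension. Ghosh (2026) studies non-normal transient growth in neural network training.

### 5.2 Dynamical Systems and Operator Theory

The mechanism in Section 3 is known as convective instability. That transient growth can make a stable state fragile is a classical observation in fluid mechanics (Trefethen et al., 1993). Sandstede and Scheel (2005) proved that the basin of a convectively unstable state of an advection-reaction-diffusion equation can be exponentially small in the domain length. The diagonal similarity we use is familiar from Toeplitz matrices (Reichel and Trefethen, 1992) and the model of Hatano and Nelson (1996). Our contribution is to realize this mechanism in one zero-sum game with strong curvature properties, for the whole range of ratios up to the sharp threshold and for all non-summable learning rate schedules.

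The proof of Theorem 3 uses Pontryagin's invariant subspace theorem (Gohberg et al., 2005), the definitizing polynomial method of Langer (1982), and the small-gain argument of Zames (1966).

## 6 Discussion

The threshold $\tau^*$ settles linear stability, but it gives no polynomial guarantee on the region of attraction. A dimension-free guarantee holds above $\kappa$ and, in the worst case, nowhere below it.

Corollary 2 is sharp in its dependence on $m$, $\tau$ and $\gamma$ up to constants in the exponent. We have not determined how those constants depend on $\kappa$. Our results also concern simultaneous updates and worst-case games. Whether the same thinness arises for extragradient methods, or in trained adversarial networks, remains open.

## Appendix A. Helper Lemmas

Throughout this appendix, Assumption 1 holds and $\tau\ge1$. Set
$$\hat J=\Lambda_\tau^{-1/2}J_\tau\Lambda_\tau^{1/2}=\begin{bmatrix}A&\sqrt\tau B\\-\sqrt\tau B^\top&\tau C\end{bmatrix},\qquad\Sigma=\operatorname{blockdiag}(I,-I).$$
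Then $\|\hat J\|\le M$ and $\Sigma\hat J$ is symmetric.

**Lemma A.1.** *If $(\lambda+\hat J)z=v$, then $(\operatorname{Re}\lambda-\sigma)\,|\operatorname{Im}\lambda|\,\|z\|\le(|\operatorname{Im}\lambda|+M)\|v\|$.*

*Proof.* Write $z=(z_1,z_2)$ and $t=\|z_1\|^2-\|z_2\|^2$. Since $\operatorname{Im}(z^*\Sigma v)=t\operatorname{Im}\lambda$, we have $|t|\,|\operatorname{Im}\lambda|\le\|z\|\|v\|$. Also,
$$\|z\|\|v\|\ge\operatorname{Re}(z^*v)\ge\operatorname{Re}\lambda\,\|z\|^2-\ell\|z_1\|^2+\tau\mu\|z_2\|^2=(\operatorname{Re}\lambda-\sigma)\|z\|^2-\tfrac{\ell+\tau\mu}2\,t .$$
Multiply by $|\operatorname{Im}\lambda|$ and use $(\ell+\tau\mu)/2\le M$. ∎

*Proof of Lemma 1.* Let $\operatorname{Re}\lambda>\max\{\sigma,-\lambda_{\min}(S)\}$. We show that $\lambda+\hat J$ is invertible. For non-real $\lambda$, apply Lemma A.1 with $v=0$.

For real $\lambda$ we have $\lambda+\tau C\succ0$, and the Schur complement is $S_\lambda=\lambda+A+\tau B(\lambda+\tau C)^{-1}B^\top$. If $\lambda\le0$, then $S_\lambda\succeq\lambda+S\succ0$. If $\lambda>0$, put $t=\tau\mu/(\lambda+\tau\mu)$. Then $\tau(\lambda+\tau C)^{-1}\succeq tC^{-1}$, so
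$$S_\lambda\succeq\lambda+(1-t)A+tS\succeq\lambda\Big(1-\frac{\ell}{\lambda+\tau\mu}\Big)+tS\succ0.\qquad∎$$

**Lemma A.2.** *Let $t>0$. Suppose that a matrix function $R$ is holomorphic near the half-plane $\operatorname{Re}\lambda\ge\xi-t$ and satisfies $|\operatorname{Im}\lambda|\,\|R(\lambda)\|\le N$ there. Then $\|R(\lambda)\|\le2N/t$ for $\operatorname{Re}\lambda\ge\xi$.*

*Proof.* This is immediate if $|\operatorname{Im}\lambda|\ge t$. Otherwise let $a=\operatorname{Re}\lambda$, and apply the maximum principle to $((\zeta-a)^2-t^2)R(\zeta)$ on the disc $|\zeta-a|\le t$. The scalar factor has modulus $2t|\operatorname{Im}\zeta|$ on the boundary and modulus at least $t^2$ at $\zeta=\lambda$. ∎

**Lemma A.3.** *Let $0<\eta\le M$ and $G>0$. Suppose that $(\lambda+J_\tau)^{-1}$ exists and has norm at most $G$ whenever $\operatorname{Re}\lambda\ge-2\eta$. Then (3) holds for $0<\gamma\le\eta/(2M^2)$.*

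*Proof.* Take $x^*=0$, $T=I-\gamma J_\tau$ and $\beta=1-\gamma\eta$. Note that $MG\ge1$ and $\gamma M\le1/2$.

Let $|\zeta|\ge\beta$ and $\lambda=(\zeta-1)/\gamma$. If $|\lambda|>2M$, then $\|(\lambda+J_\tau)^{-1}\|\le1/M\le G$. Otherwise, $|1+\gamma\lambda|^2\ge1-2\gamma\eta$ gives $\operatorname{Re}\lambda\ge-\eta-2\gamma M^2\ge-2\eta$. In both cases $\|\gamma(\zeta-T)^{-1}\|\le G$. In particular, the spectral radius of $T$ is less than $\beta$.

Define $\|y\|_N^2=\gamma\sum_{k=0}^N\beta^{-2k}\|y_k\|^2$. By Parseval's identity on $|\zeta|=\beta$,
$$y_{k+1}=Ty_k+\gamma v_k,\quad y_0=0\qquad\Longrightarrow\qquad\|y\|_N\le G\|v\|_{N-1}.\tag{4}$$

The iterates satisfy $x_{k+1}=Tx_k+\gamma v_k$ with $\|v_k\|\le\tau\rho\|x_k\|^2/2$. Assume inductively that (3) holds for $k<N$. For these $k$ we have $\|x_k\|\le1/(\tau\rho G)$, so $\|v_k\|\le\|x_k\|/(2G)$.

Let $b_k=(1-2\gamma M)^kx_0$. Since $0\le(1-2\gamma M)/\beta\le1-\gamma M$, we have $\|b\|_N\le\|x_0\|/\sqrt M$. The sequence $x_k-b_k$ satisfies the recursion in (4) with input $v_k+(2M-J_\tau)b_k$. Hence
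$$\|x\|_N\le(1+3MG)\frac{\|x_0\|}{\sqrt M}+\frac12\|x\|_N,\qquad\text{so}\qquad\|x\|_N\le8\sqrt M\,G\|x_0\|.$$
For $k<N$ we also have $\|x_{k+1}\|\le(1+\frac32\gamma M)\|x_k\|$. Therefore
$$\beta^{-2}\|x_{k+1}\|^2\le(1+5\gamma M)^2\|x_k\|^2\le(1+23\gamma M)\|x_k\|^2 .$$
Multiplying by $\beta^{-2k}$ and summing gives
$$\beta^{-2N}\|x_N\|^2\le\|x_0\|^2+23M\|x\|_N^2\le(40MG)^2\|x_0\|^2 .$$
This completes the induction. ∎

## Appendix B. Proof of Theorem 1

**The functions $\psi$ and $\chi$.** Take $\psi_1:\mathbb R\to\mathbb R$ with $\psi_1(0)=\psi_1'(0)=0$, where $\psi_1''$ is smooth, nonnegative, compactly supported, and equal to $2$ near $0$. For real $a,b$, let
$$\chi_0(a,b)=\max_{|t|\le1}\,(ta-|b-t|).$$
This function is convex in $a$. It is concave in $b$ because the maximand is jointly concave in $(t,b)$. It is $1$-Lipschitz in each variable and equals $ab$ on $[-1,1]^2$.

Convolve $\chi_0$ in each variable with a smooth even probability density supported in $[-\frac12,\frac12]$. The result $\chi_1$ is convex-concave, equals $ab$ on $[-\frac12,\frac12]^2$, and has bounded derivatives of every positive order. Set
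$$\psi(u)=\psi_1(\operatorname{Re}u)+\psi_1(\operatorname{Im}u),\qquad\chi(u,v)=\chi_1(\operatorname{Re}u,\operatorname{Re}v)+\chi_1(\operatorname{Im}u,\operatorname{Im}v).$$

**Part (a).** The diagonal blocks of the constant matrix $\nabla^2F_s$ have norm at most $1$, and its off-diagonal block has norm at most $5$. The function $h$ is convex in $p$ and concave in $(q,r)$. Its derivatives of orders one to three have absolute bounds. The claims follow.

**Part (b).** Maximizing over $q$ contributes $\frac{9\kappa}2\|p\|^2$. For each $r$, the terms not involving $q$ become convex in $p$ after adding $\frac12\|p\|^2$, and so does their maximum over $r$. Thus $\Phi=\max_{q,r}f_s$ is $(9\kappa-1)$-strongly convex.

By strong concavity, critical points of $f_s$ correspond bijectively to those of $\Phi$. The origin is critical, so it is the only critical point and is the global minmax point. Finally, $S=\nabla^2\Phi(0)\succeq(9\kappa-1)I$.

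**Part (c).** Near the origin, $h$ cancels the coupling to $r_n$ and replaces $-\frac12\langle p_n,p_1\rangle$ by $\frac14(|p_1|^2+|p_n|^2)$. Put $c=\tau/\kappa$. The Jacobian is the complex-linear map
$$\mathcal J=\begin{bmatrix}A&B\\-\tau B^*&cI\end{bmatrix},\qquad\|B^*p\|^2=9\|p\|^2+4\sum_{j<n}|p_j+is_jp_{j+1}|^2 .$$
Here $A$ is tridiagonal, with diagonal $(\frac12,0,\dots,0,\frac12)$ and off-diagonal entries $-\frac12$. Over $\mathbb C$, the real matrix $J_\tau$ is unitarily equivalent to $\operatorname{blockdiag}(\mathcal J,\bar{\mathcal J})$.

With $u=\lambda+c$, the Schur determinant formula gives
$$\det(\lambda+\mathcal J)=u^n\det Q,\qquad Q=u(\lambda+A)+\tau BB^* .$$
The matrix $BB^*$ has diagonal $(13,17,\dots,17,13)$, and $Q$ is tridiagonal with
$$Q_{j,j+1}=-u/2+4i\tau s_j,\qquad Q_{j+1,j}=-u/2-4i\tau s_j .$$
The product of these two entries is $\nu^2/4$, where $\nu^2=u^2+64\tau^2$. A tridiagonal determinant depends on the off-diagonal entries only through such products. Hence the characteristic polynomial is independent of $s$.

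Now let $1/2\le\tau\le\kappa$, so that $0<c\le1$, and let $\operatorname{Re}\lambda>-c/4$. Then $\operatorname{Re}u>0$, so the off-diagonal entries are nonzero. Define a diagonal matrix $D$ by
$$D_1=1,\qquad D_{j+1}=D_j\,\frac{\nu}{2Q_{j,j+1}}.\tag{5}$$
All entries next to the diagonal of $\tilde Q=D^{-1}QD$ equal $\nu/2$. For every unit vector $v$, it follows that
$$v^*\tilde Qv=u(\lambda+a)+\tau b+t\nu\quad\text{for some }a\in[0,\tfrac12],\ b\in[13,17],\ t\in[-1,1].\tag{6}$$

**Claim.** *For $\operatorname{Re}\lambda>-c/4$, the right side of (6) is nonzero for all $a,b,t$ in these ranges.*

If $\lambda$ is real, then $|\nu|\le u+8\tau$. The expression is therefore at least $(\lambda+c)(\lambda-1)+5\tau\ge-1+\frac52>0$.

Otherwise write $\lambda=\xi+i\omega$ with $\omega\ne0$, and $\nu=\nu_1+i\nu_2$. By the definition of $\nu$,
$$\nu_1\nu_2=(\xi+c)\omega,\qquad\nu_1^2=\nu_2^2+(\xi+c)^2-\omega^2+64\tau^2.\tag{7}$$
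Suppose that the expression vanishes. Its imaginary part gives $|\nu_2|\ge|\omega|(2\xi+c)>0$. Since $\xi>-c/4$, we obtain
$$|\nu_1|\le\frac{\xi+c}{2\xi+c}<\frac32 .\tag{8}$$
If $\xi\ge1/2$, then $|\nu_2|\ge|\omega|$, and (7) gives $\nu_1^2\ge16$. This contradicts (8).

If $\xi<1/2$, the real part gives $\omega^2=(\xi+c)(\xi+a)+\tau b+t\nu_1$. Also, $(\xi+c)(a-c)\le(\frac12+c)\max\{0,\frac12-c\}\le\frac14$. Substituting in (7) yields
$$\nu_1^2\ge-\tfrac14+(64\tau^2-17\tau)-\tfrac32\ge\tfrac{23}4 ,$$
which again contradicts (8). This proves the claim.

Thus $Q$ is invertible for $\operatorname{Re}\lambda>-c/4$, which means that $\alpha(\tau)\ge c/4$. For $\tau>\kappa$, apply Lemma 1. ∎

## Appendix C. Proof of Theorem 2 and Corollary 1

Put $c=\tau/\kappa\in(0,1]$ and note that $\varepsilon\le2$. Write $-\Lambda_\tau g(x)=Ux+E(x)$, where the linear part comes from $F_+$ and $E$ comes from $h$. In terms of the blocks $x^j=(p_j,q_j,r_j)$,
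$$(Ux)^j=\Big(\tfrac{p_{j-1}+p_{j+1}}2-3q_j-2r_j+2ir_{j-1},\ \ 3\tau p_j-cq_j,\ \ 2\tau(p_j+ip_{j+1})-cr_j\Big).$$
The map $E$ depends only on blocks $1$ and $n$ and takes values in those blocks. Its supremum and its Lipschitz constant are at most an absolute constant times $\tau$.

**The unstable mode.** Let $P(x)=\sum_jp_j$ and $W(x)=\sum_j(3q_j+2(1-i)r_j)$. Summing over the ring gives
$$P(Ux)=P(x)-W(x),\qquad W(Ux)=17\tau P(x)-cW(x).$$
Let $\lambda$ be a root of $(\lambda-1)(\lambda+c)+17\tau=0$. It is non-real, and
$$2\operatorname{Re}\lambda=1-c,\qquad|\lambda|^2=17\tau-c\ge2,\qquad|\lambda+c|^2=17\tau .$$
The functional $Z=P-W/(\lambda+c)$ satisfies $Z(Ux)=\lambda Z(x)$ and $Z(\mathbf e)=1$. Its coefficients are bounded by an absolute constant. Since $\varepsilon\le1-c+\gamma_k$,
$$|1+\gamma_k\lambda|^2\ge1+\gamma_k(1-c)+2\gamma_k^2\ge(1+\gamma_k\varepsilon/2)^2.\tag{9}$$

Let $x_k$ and $x_k'$ be the two trajectories. Put $\Delta_k=x_k'-x_k$ and $b_k=Z(E(x_k')-E(x_k))$. The errors $w_k$ cancel, leaving
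$$Z(\Delta_{k+1})=(1+\gamma_k\lambda)Z(\Delta_k)+\gamma_kb_k,\qquad Z(\Delta_0)=d .$$
Divide by $\prod_{j\le k}(1+\gamma_j\lambda)$ and sum over $k$. By (9), this product tends to infinity in modulus, while $Z(\Delta_k)$ is bounded. Hence
$$|d|\le\sum_{k\ge0}\frac{\gamma_k|b_k|}{\prod_{j\le k}(1+\gamma_j\varepsilon/2)}.\tag{10}$$

**Propagation to the cut.** Let $d_j$ be the cyclic distance from $j$ to $\lceil n/2\rceil$, and set $N_k=\max_je^{d_j}\|\Delta_k^j\|$. Then $N_0=|d|$ and $d_1,d_n\ge n/2-1$. Each block of the vector field depends only on itself and its two cyclic neighbors, and neighboring weights differ by a factor of at most $e$. Therefore, for an absolute constant $K_1\ge4$,
$$N_{k+1}\le(1+K_1\tau\gamma_k)N_k,\qquad|b_k|\le K_1\tau\min\{1,e^{-n/2}N_k\}.$$
Let $\vartheta=\varepsilon/(4K_1\tau)\le1/4$. Using $\min\{1,t\}\le t^\vartheta$ and $(1+t)^\vartheta\le1+\vartheta t$, we obtain
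$$|b_k|\le K_1\tau\,\big(e^{-n/2}|d|\big)^\vartheta\prod_{j<k}(1+\gamma_j\varepsilon/4).$$

**Summation.** The numbers $a_k=\prod_{j<k}\frac{1+\gamma_j\varepsilon/4}{1+\gamma_j\varepsilon/2}$ satisfy
$$\frac{\gamma_ka_k}{1+\gamma_k\varepsilon/2}=\frac4\varepsilon(a_k-a_{k+1}).$$
The bound in (10) therefore telescopes to $|d|\le\vartheta^{-1}(e^{-n/2}|d|)^\vartheta$. Since $\vartheta^{-\vartheta/(1-\vartheta)}\le e$, this gives
$$|d|\le\frac e\vartheta\,e^{-\vartheta n/2}.$$
The claimed bound follows with $K_0=11K_1$. Taking $x_0=0$ and $w_k=0$ bounds the radius of attraction. ∎

**Proof of Corollary 1.** For (a), condition on the component of $x_0$ orthogonal to $\mathbf e$. By Theorem 2, the values of the remaining coordinate that give bounded iterates lie in an interval of length $\delta$. That coordinate has density at most $1/\varsigma$.

For (b), condition on $w_2,w_3,\dots$ and apply the same argument to the first iterate, which is Gaussian with covariance $\gamma_0^2\varsigma^2I$. Removing $\gamma_0$ from the schedule cannot decrease $\varepsilon$, so it cannot increase $\delta$. ∎

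## Appendix D. Proof of Theorem 3 and Corollary 2

We use the finite-dimensional form of Pontryagin's theorem (Gohberg et al., 2005, Chapter 5):

*If $\Sigma'$ is an invertible Hermitian matrix with exactly $m$ negative eigenvalues and $\Sigma'X$ is Hermitian, then $X$ has an invariant complex subspace of dimension $m$ on which $z^*\Sigma'z\le0$.*

Let $R(\lambda)=(\lambda+\hat J)^{-1}$, which is holomorphic for $\operatorname{Re}\lambda>-\alpha$. Note that $\alpha\le M$, and that $|\operatorname{Im}\lambda|\,\|R(\lambda)\|\le2$ for $|\lambda|\ge2M$.

**Step 1: a positive semidefinite form.** Choose $\Sigma'=\pm\Sigma$ with $m$ negative eigenvalues, and let $V$ be the subspace given by Pontryagin's theorem for $\hat J$. Every vector that is $\Sigma'$-orthogonal to $V$ satisfies $z^*\Sigma'z\ge0$. Otherwise it would extend $V$ to a nonpositive subspace of dimension $m+1$, which is impossible.

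Let $\pi$ be the characteristic polynomial of $\hat J|_V$, let $\bar\pi$ have the conjugate coefficients, and put $\varphi=\pi\bar\pi$. This is a real monic polynomial of degree $2m$ whose roots are eigenvalues of $\hat J$. For $v\in V$ and any $z$,
$$(\bar\pi(\hat J)z)^*\Sigma'v=z^*\Sigma'\pi(\hat J)v=0 .$$
So the range of $\bar\pi(\hat J)$ is $\Sigma'$-orthogonal to $V$, and
$$H:=\Sigma'\varphi(\hat J)=\bar\pi(\hat J)^*\,\Sigma'\,\bar\pi(\hat J)\succeq0 .$$
Moreover, $H\hat J$ is symmetric and $\|H\|\le(2M)^{2m}$.

**Step 2: a bound exponential in $m$.** Let $(\lambda+\hat J)z=v$, where $|\lambda|\le2M$ and $\operatorname{Re}\lambda\ge-3\alpha/4$. Taking the imaginary part of $z^*Hv$ gives $|\operatorname{Im}\lambda|\,\|H^{1/2}z\|\le\|H^{1/2}v\|$. Hence
$$|\operatorname{Im}\lambda|\,\|\varphi(\hat J)z\|=|\operatorname{Im}\lambda|\,\|Hz\|\le(2M)^{2m}\|v\|.$$
Telescoping the linear factors of $\varphi$ gives $\varphi(\hat J)-\varphi(-\lambda)=Y(\hat J+\lambda)$ with $\|Y\|\le2m(3M)^{2m-1}$. It follows that
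$$|\operatorname{Im}\lambda|\,|\varphi(-\lambda)|\,\|z\|\le(1+2m)(3M)^{2m}\|v\|\le(6M)^{2m}\|v\|.$$
Since $|\varphi(-\lambda)|\ge(\alpha/4)^{2m}$, we have $|\operatorname{Im}\lambda|\,\|R(\lambda)\|\le\Gamma:=(24M/\alpha)^{2m}$ throughout $\operatorname{Re}\lambda\ge-3\alpha/4$. By Lemma A.2,
$$\|R(\lambda)\|\le\frac{8\Gamma}\alpha\le\frac{6M}{\eta^2}\,\Gamma\qquad\text{for }\operatorname{Re}\lambda\ge-\alpha/2.\tag{11}$$

**Step 3: a dimension-free bound.** Let $\xi=\max\{\sigma+2\eta,-2\eta\}$. If $\operatorname{Re}\lambda\ge\xi-\eta$, then $\operatorname{Re}\lambda>-\alpha$ and $\operatorname{Re}\lambda-\sigma\ge\eta$. Lemma A.1 for $|\lambda|\le2M$, together with the bound for $|\lambda|\ge2M$, gives $|\operatorname{Im}\lambda|\,\|R(\lambda)\|\le3M/\eta$ on this half-plane. By Lemma A.2,
$$\|R(\lambda)\|\le\frac{6M}{\eta^2}\qquad\text{for }\operatorname{Re}\lambda\ge\xi.\tag{12}$$

**Step 4: interpolation.** We claim that $\|R(\lambda)\|\le6M\eta^{-2}\Gamma^\theta$ for $\operatorname{Re}\lambda\ge-2\eta$. If $\sigma+4\eta\le0$, this is (12). Otherwise, apply the three-lines theorem to (11) and (12) on the strip $-\alpha/2\le\operatorname{Re}\lambda\le\xi$. For $\operatorname{Re}\lambda\ge-2\eta$, the weight of the left boundary is at most
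$$\frac{\xi+2\eta}{\xi+\alpha/2}=\frac{\sigma+4\eta}{(\sigma+4\eta)+(\alpha/2-2\eta)}\le\theta ,$$
because $\alpha/2-2\eta\ge\alpha/4$. This proves the claim.

Since $\|(\lambda+J_\tau)^{-1}\|\le\sqrt\tau\,\|R(\lambda)\|$, Lemma A.3 gives (3). The last assertion of the theorem follows from Lemma 1. ∎

**Proof of Corollary 2.** For the upper bound in (a), take $f_+$ with $n=\lfloor m/4\rfloor\ge\max\{3,m/8\}$. Add a term $t^2/2$ for each unused coordinate $t$ of the minimizer, and $-t^2/2$ for each unused coordinate of the maximizer. By Theorem 1, the resulting game lies in $\mathcal G(n_1,n_2,\kappa)$. Theorem 2 gives the bound.

For the lower bound, apply Theorem 3 with $\alpha=1/(4\kappa)$ and $\eta=\min\{\alpha/8,\,2\kappa^2L_0^2\varepsilon\}$. Since $\gamma\le\varepsilon$ and $M\le\kappa L_0$, the learning rate condition holds whenever $\gamma\le\alpha/(16\kappa^2L_0^2)$. We have $\sigma\le\varepsilon/2$ and $\eta=\Theta(\varepsilon)$, so $\theta=O(\varepsilon)$, with constants depending only on $\kappa$. Thus $G=O(\varepsilon^{-2})e^{O(\varepsilon m)}$, and (3) gives the bound.

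Part (b) is the last assertion of Theorem 3, with $\alpha=\min\{|\sigma|,1\}$. ∎

## Appendix E. Proof of Theorem 4

The first assertion is part of Theorem 1(c). For the second, use the notation of Appendix B, put $M=\tau L_0$, and consider the compact set
$$\Omega=\{\lambda:\operatorname{Re}\lambda\ge-c/8,\ |\lambda|\le2M\}.$$
All bounds below are uniform over $\lambda\in\Omega$ and depend only on $\tau$ and $\kappa$.

By the Claim in Appendix B and compactness, the right side of (6) is bounded away from zero, for either choice of the square root $\nu$. Hence $\|\tilde Q^{-1}\|$ is bounded independently of $n$.

For alternating signs, $Q_{j,j+1}Q_{j+1,j+2}=\nu^2/4$, so (5) gives $D_{j+2}=D_j$. Since $\operatorname{Re}u\ge7c/8$, the numbers $-u/2\pm4i\tau$ are bounded above and away from zero in modulus. The condition number of $D$ is therefore bounded, and so is $\|Q^{-1}\|$.

The solution of $(\lambda+\mathcal J)(p,y)=(v_1,v_2)$ is
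$$p=Q^{-1}(uv_1-Bv_2),\qquad y=(v_2+\tau B^*p)/u .$$
Thus $\|(\lambda+\mathcal J)^{-1}\|$ is bounded on $\Omega$. Since $\Omega$ is invariant under conjugation, the same holds for $\|(\lambda+J_\tau)^{-1}\|$. For $|\lambda|>2M$, this norm is at most $1/M$.

Lemma A.3 now applies with $\eta=c/16$ and a constant $G$ independent of $n$. It gives $\bar\gamma=\eta/(2M^2)$ and $\bar r=1/(40\tau\rho_0MG^2)$. ∎
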